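# A Short Proof for Differentially Private Monotone Submodular Maximization Under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sadeghi and Fazel (2021) state that a monotone submodular function of curvature $\kappa$ can be maximized privately over a matroid or knapsack polytope, with ratio $1-\kappa/e$ and a small additive error. We give a short proof of this result, with the same error and no more queries. It rests on one lemma, obtained by averaging two one-line inequalities about sets. It needs no Hessians, no smoothness or concavity properties, and no guessing. The same argument proves the $1-1/e$ theorem for their unmodified algorithm. For the ratio $1-\kappa/e$ we change one line of that algorithm, using weights due to Feldman. Some change is necessary, because the published curvature algorithm is not private as stated. The lemma also yields their online regret bound.

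## 1 Introduction

For a set function $F:2^V\to\mathbb R_+$, the marginal value of an element $i$ at a set $S$ is

$$\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\}).$$

The function is monotone if its marginals are non-negative, and submodular if they do not increase as $S$ grows. Its multilinear extension is $f(x)=\mathbb E_{S\sim x}F(S)$, where $S$ contains each $i$ independently with probability $x_i$. Since $f$ is affine in each coordinate,

$$\nabla_if(x)=\mathbb E_{S\sim x}\,\partial_iF(S).\tag{1}$$

When $F$ is computed from personal records, a maximizer may disclose them.

**Example 1.** *A health authority chooses sites for clinics, and $F(S)$ is the fraction of patients who live near a site in $S$. The chosen sites should serve many patients while revealing little about any one address.*

### 1.1 Preliminaries

**Notation.** Let $n=|V|\ge2$ and $H=\sum_{j=1}^n1/j=\mathcal O(\ln n)$. Let $m$ be an upper bound on the values $F(\{i\})$. For monotone submodular $F$, all marginals then lie in $[0,m]$.

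**Total curvature.** The curvature of $F$ is the least $\kappa\in[0,1]$ such that $\partial_iF(V)\ge(1-\kappa)\,\partial_iF(\emptyset)$ for all $i$.

**Matroid and knapsack polytopes.** The public constraint set $P$ is one of the following:

- the convex hull of the indicator vectors of the independent sets of a matroid, in which case $R$ is the rank;
- the polytope $\{x\in[0,1]^n:\langle c,x\rangle\le1\}$ for positive costs $c$, in which case $R=1/c_{\min}$.

In both cases $\|x\|_1\le R$ on $P$. We assume $R\ge1$, since otherwise only the empty set is feasible.

### 1.2 Related work

**Non-private submodular maximization.** Continuous greedy and its recurrence come from Calinescu et al. (2011). So does the idea of analyzing a small step through the event that only one new element appears. Sviridenko et al. (2017) reached $1-\kappa/e$ by splitting off a linear part of $F$ and guessing its value at the optimum. Feldman (2018) replaced the guess with time-dependent weights, which we use in the discrete form of Harshaw et al. (2019). For matroids, Ganz Rozenman et al. (2026) obtain $1-1/e$ without discretization by a different, non-private algorithm.

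**Offline differentially private submodular maximization.** For matroids, Mitrovic et al. (2017) obtained ratio $1/2$, and Rafiey and Yoshida (2020) obtained $1-1/e$. Chaturvedi et al. (2020) treated decomposable objectives. Zadicario and Milo (2026) improved the additive error for knapsacks at ratio $1-1/e$, using partial enumeration and private selection.

Our subject is the main result of Sadeghi and Fazel (2021): their Theorem 3, together with its extension to ratio $1-\kappa/e$ in their Section 3.2. Apart from the Laplace mechanism, their argument has four parts:

1. DR-submodularity of $f$, and the resulting concavity along non-negative directions.
2. A smoothness bound for $f$, which feeds a Frank–Wolfe analysis.
3. A second analysis, for an algorithm that optimizes over a data-dependent part of $P$.
4. A grid of $\mathcal O(\gamma^{-1}n\ln n)$ guesses, with one run per guess and an extra error $\gamma m$.

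This description follows their main text; we have not seen their supplement. Feldman's weights remove parts 3 and 4. His discrete analysis, however, still needs a stability lemma for derivatives and a coordinate-by-coordinate hybrid argument. As written, it loses $mn^2/K$ over $K$ steps, whereas $mR^2/K$ is needed here.

**Differentially private online learning.** Assigning a linear learner to each step of continuous greedy goes back to Golovin et al. (2014); see also Chen et al. (2018). Harvey et al. (2020) treated curvature online without privacy. Sadeghi and Fazel use the private learner of Agarwal and Singh (2017), from whom we borrow the use of identically distributed noise across rounds. Our learner combines the perturbed leader of Kalai and Vempala (2005), the dyadic noise of Dwork et al. (2010), and a standard monotonicity property of the greedy algorithm. Chen and Honda (2026) also analyze the perturbed leader on matroids through the greedy algorithm.

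### 1.3 Contributions

- Section 3.1 proves both offline guarantees with one lemma, which replaces all four parts above. The recurrence, the weights and the Laplace mechanism are known. What we add is a direct derivation of the recurrence from two inequalities about sets, for arbitrary directions and with or without curvature. The saving is modest for the ratio $1-1/e$ and larger for $1-\kappa/e$.
- Section 3.2 shows that the published curvature algorithm is not private. Our proof therefore also repairs that result.
- Section 4 derives the online bound from the same lemma, with $1-\kappa/e$ in place of $1-1/e$. The learner needs no regularizer and is analyzed in full. The offline proof does not depend on this section.

As in Theorem 3 of Sadeghi and Fazel, we assume access to $\nabla f$, and the guarantees concern points of $P$. For matroids, swap rounding (Chekuri et al., 2010) turns $x$ into a random independent set $S$ with $\mathbb EF(S)\ge f(x)$ without consulting $F$. Both privacy and utility therefore carry over to sets. We make no claim about rounding for knapsacks.

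## 2 Differential privacy

Two datasets are neighbors if they differ in one record. Offline, a dataset $D$ determines a non-negative monotone submodular function $F=F_D$. We assume that $|F_D(S)-F_{D'}(S)|\le\Delta$ for all neighbors $D,D'$ and all $S$, where $\Delta>0$ is public.

**Definition 1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. When $\delta=0$, it is $\epsilon$-differentially private.*

Processing an output without further access to the data preserves privacy. In the next two theorems, $K$ algorithms run in sequence with independent randomness. Each is $\epsilon_0$-differentially private for every fixed value of the earlier outputs. Both theorems can be found in Dwork and Roth (2014).

**Theorem 1 (Basic composition).** *The joint output is $K\epsilon_0$-differentially private.*

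**Theorem 2 (Advanced composition).** *If $0<\epsilon<1$, $0<\delta\le1/2$ and $\epsilon_0=\epsilon/(2\sqrt{2K\ln(1/\delta)})$, the joint output is $(\epsilon,\delta)$-differentially private.*

Let $\mathrm{Lap}^n(\lambda)$ be the distribution on $\mathbb R^n$ with density proportional to $e^{-\|y\|_1/\lambda}$. We use two facts about $Y\sim\mathrm{Lap}^n(\lambda)$.

- **(L1)** Translating $Y$ by $z$ changes its density by a factor of at most $e^{\|z\|_1/\lambda}$. This is the triangle inequality.
- **(L2)** $\mathbb EY=0$ and $\mathbb E\|Y\|_\infty=\lambda H$. The latter is the expected maximum of $n$ independent exponential variables of mean $\lambda$.

## 3 Differentially private offline submodular maximization

We first prove both guarantees together. We then explain why the published curvature algorithm has to be changed.

### 3.1 Differentially Private Continuous Greedy (DPCG), with and without curvature

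Fix an integer $K\ge1$ and put $a_k=(1-1/K)^{K-k}$, with $a_K=1$. Option A of Algorithm 1 is exactly the DPCG algorithm of Sadeghi and Fazel. Option B uses $n+1$ further values of $F$.

> **Algorithm 1** (DPCG)
>
> Set $x^{(0)}=0$ and $\lambda=2Kn\Delta/\epsilon$. For $k=1,\dots,K$:
>
> 1. Compute the score vector $s^{(k)}$ by
>    - Option A: $s_i^{(k)}=\nabla_if(x^{(k-1)})$;
>    - Option B: $s_i^{(k)}=a_k\nabla_if(x^{(k-1)})+(1-a_k)\,\partial_iF(V)$.
> 2. Draw $Y^{(k)}\sim\mathrm{Lap}^n(\lambda)$ and let $v^{(k)}$ maximize $\langle s^{(k)}+Y^{(k)},v\rangle$ over $v\in P$.
> 3. Set $x^{(k)}=x^{(k-1)}+v^{(k)}/K$.
>
> Output $x^{(K)}$, which lies in $P$ by convexity.

In Option A, put $\ell=0$ and $\rho=1$. In Option B, put $\ell_i=\partial_iF(V)$ and $\rho=\kappa$. Either way,

$$(1-\rho)\,\partial_iF(\emptyset)\le\ell_i\le\partial_iF(V).\tag{2}$$

The following lemma is deterministic and holds however the directions are chosen.

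**Lemma 1.** *Let $u,v^{(1)},\dots,v^{(K)}\in P$. Put $x^{(k)}=\frac1K\sum_{j\le k}v^{(j)}$ and $q^{(k)}=a_k\nabla f(x^{(k-1)})+(1-a_k)\ell$. Then*

$$f(x^{(K)})\ge\Big(1-\frac\rho e\Big)f(u)-\frac{mR^2}{2K}-\frac1K\sum_{k=1}^K\langle q^{(k)},u-v^{(k)}\rangle.$$

*Proof.* Let $G(S)=F(S)-\sum_{i\in S}\ell_i$, whose multilinear extension is $g(x)=f(x)-\langle\ell,x\rangle$. This function is submodular, and by (2) its marginals lie in $[0,m]$. For any sets $O,S,N$ with $N\cap S=\emptyset$,

$$\begin{aligned}
G(O)-G(S)&\le\sum_{i\in O}\partial_iG(S),\\
G(S\cup N)-G(S)&\ge\sum_{i\in N}\partial_iG(S)-m\binom{|N|}2.
\end{aligned}\tag{3}$$

For the first line, use $G(O)\le G(S\cup O)$ and add the elements of $O$ to $S$ one at a time. The second line is trivial for $N=\emptyset$. Otherwise its left side is at least any one term of the sum, and the other $|N|-1\le\binom{|N|}2$ terms are each at most $m$.

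Now draw independent uniform $\theta_i\in(0,1)$ and take

$$O=\{i:\theta_i\le u_i\},\qquad S=\{i:\theta_i\le x_i^{(k-1)}\},\qquad N=\{i:x_i^{(k-1)}<\theta_i\le x_i^{(k)}\}.$$

The marginal $\partial_iG(S)$ does not depend on $\theta_i$, and $\mathbb E\binom{|N|}2=\sum_{i<j}v_i^{(k)}v_j^{(k)}/K^2\le R^2/(2K^2)$. Write $\Gamma_k=g(u)-g(x^{(k)})$. By (1), taking expectations in (3) gives

$$\Gamma_{k-1}\le\langle\nabla g(x^{(k-1)}),u\rangle,\qquad
\Gamma_{k-1}-\Gamma_k\ge\frac1K\langle\nabla g(x^{(k-1)}),v^{(k)}\rangle-\frac{mR^2}{2K^2}.$$

Together these imply

$$\Gamma_k\le\Big(1-\frac1K\Big)\Gamma_{k-1}+\frac1K\langle\nabla g(x^{(k-1)}),u-v^{(k)}\rangle+\frac{mR^2}{2K^2}.$$

Multiply by $a_k\le1$ and sum over $k$, so that the $\Gamma_k$ telescope. Then add the identity $\langle\ell,u-x^{(K)}\rangle=\frac1K\sum_k\langle\ell,u-v^{(k)}\rangle$. Since $a_k\nabla g(x^{(k-1)})+\ell=q^{(k)}$, we get

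$$f(u)-f(x^{(K)})\le\Big(1-\frac1K\Big)^K\Gamma_0+\frac{mR^2}{2K}+\frac1K\sum_{k=1}^K\langle q^{(k)},u-v^{(k)}\rangle.$$

As $(1-1/K)^K\le1/e$, it remains to show $\Gamma_0\le\rho f(u)$. Averaging the first line of (3), applied to $F$ and $S=\emptyset$, gives

$$f(u)-f(0)\le\langle\nabla f(0),u\rangle.\tag{4}$$

By (2) and (4), $\langle\ell,u\rangle\ge(1-\rho)(f(u)-f(0))$. Hence $\Gamma_0=f(u)-f(0)-\langle\ell,u\rangle\le\rho f(u)$. □

The main theorem follows by applying Lemma 1 to each outcome of the noise.

**Theorem 3.** *Let $x^*$ maximize $f$ over $P$. For every $\epsilon>0$ and $K\ge1$, Algorithm 1 is $\epsilon$-differentially private and*

$$\mathbb Ef(x^{(K)})\ge\Big(1-\frac\rho e\Big)f(x^*)-\frac{mR^2}{2K}-\frac{2KRnH\Delta}\epsilon,\tag{5}$$

*where $\rho=1$ in Option A and $\rho=\kappa$ in Option B. For $K=\lceil\sqrt{\epsilon R/(nH\Delta)}\,\rceil$,*

$$\mathbb Ef(x^{(K)})\ge\Big(1-\frac\rho e\Big)f(x^*)-(m+4)\sqrt{\frac{\Delta R^3nH}\epsilon}.\tag{6}$$

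*Proof.* Fix the directions chosen before step $k$. By (1), each $s_i^{(k)}$ is an average of marginals of $F$, with weights that do not depend on the data. It therefore differs by at most $2\Delta$ between neighbors. By (L1), step $k$ is private with parameter $2n\Delta/\lambda=\epsilon/K$, and Theorem 1 gives the privacy claim.

The choice of $v^{(k)}$ implies

$$\langle s^{(k)},x^*-v^{(k)}\rangle\le\langle Y^{(k)},v^{(k)}-x^*\rangle\le R\|Y^{(k)}\|_\infty-\langle Y^{(k)},x^*\rangle.$$

By (L2), the right side has mean $R\lambda H$. We have $q^{(k)}=a_ks^{(k)}$ in Option A and $q^{(k)}=s^{(k)}$ in Option B, so Lemma 1 gives (5).

For (6), put $K_0=\sqrt{\epsilon R/(nH\Delta)}$. The claimed error is $(m+4)R^2/K_0$. If $K_0\ge1$, substitute $K_0\le K\le2K_0$ into (5). If $K_0<1$, monotonicity and (4) already give $f(x^*)-f(x^{(K)})\le mR\le mR^2/K_0$. □

Sadeghi and Fazel absorb $m$ into the $\mathcal O(\cdot)$ notation. With that convention, the error in (6) is exactly theirs:

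$$\mathcal O\Bigg(\sqrt{\frac{\Delta\,(\mathrm{rank}\,\mathcal M)^3\,n\ln n}\epsilon}\Bigg)\ \text{ for a matroid }\mathcal M,\qquad
\mathcal O\Bigg(\sqrt{\frac{\Delta\,n\ln n}{c_{\min}^3\,\epsilon}}\Bigg)\ \text{ for a knapsack}.$$

The algorithm makes $K$ gradient evaluations and $K$ linear maximizations over $P$. It needs to know neither $m$ nor $\kappa$.

Their other Laplace bounds follow in the same way. With probability at least $1-1/K$, every noise coordinate has absolute value at most $\lambda\ln(K^2n)$. On that event, (5) holds without the expectation and with last term $2R\lambda\ln(K^2n)$. For $(\epsilon,\delta)$-privacy, Theorem 2 permits $\lambda=4n\Delta\sqrt{2K\ln(1/\delta)}/\epsilon$, and the last term of (5) is again $R\lambda H$.

### 3.2 Comparison with the κ-DPCG algorithm

The κ-DPCG algorithm of Sadeghi and Fazel chooses its directions from $\{v\in P:\langle\ell,v\rangle\ge\langle\ell,x^*\rangle\}$, where $\ell_i=\partial_iF(V)$. This region depends on the data, and noise in the objective does not conceal it.

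**Example 2.** *Let $P=\{v\in\mathbb R_+^2:v_1+v_2\le1\}$, and let two neighbors give the linear objectives with weights $(2,1)$ and $(1,2)$. The region is $\{(1,0)\}$ for the first and $\{(0,1)\}$ for the second. The output therefore identifies the dataset with probability one, whatever the noise.*

The version with guesses behaves identically on this example. Its grid contains the correct value $2$, and it returns the best run. Option B avoids the problem because the data enter only through the scores.

## 4 Differentially private online submodular maximization

The dataset is now a sequence $F_1,\dots,F_T$ of non-negative monotone submodular functions, fixed in advance. Each has curvature at most $\kappa$, and the bound $m>0$ is public and common to all of them. The algorithm must choose $x_t\in P$ before it sees $F_t$.

**The greedy maximizer.** Given $w\in\mathbb R^n$, scan the coordinates with $w_i>0$ in decreasing order of $w_i$ for a matroid, or of $w_i/c_i$ for a knapsack. Break ties by index. If $A$ is the set scanned before $i$, put respectively

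$$\phi_i(w)=\mathrm{rank}(A\cup\{i\})-\mathrm{rank}(A)\qquad\text{or}\qquad\phi_i(w)=\min\Big\{1,\ \frac{\max\{0,\,1-\sum_{j\in A}c_j\}}{c_i}\Big\}.$$

Put $\phi_i(w)=0$ if $w_i\le0$. Then $\phi(w)$ maximizes $\langle w,\cdot\rangle$ over $P$ (Edmonds, 1971; Dantzig, 1957). Raising the other coordinates of $w$ can only enlarge $A$, so it cannot increase $\phi_i(w)$.

**The linear learner.** Let $J=\lceil\log_2T\rceil+1$, and consider the dyadic intervals of $\{1,\dots,2^{J-1}\}$. Each time lies in exactly $J$ of them, and each final segment is a disjoint union of at most $J$ of them. The learner draws $W\sim\mathrm{Lap}^n(\mu)$ and one $Y_I\sim\mathrm{Lap}^n(\lambda)$ per interval, all independently. Given reward vectors $q_1,q_2,\dots$, it plays

$$v_t=\phi(Q_{t-1}+Z_t),\qquad\text{where}\quad Q_t=\sum_{s\le t}q_s,\quad Z_t=W+\sum_{I\ni t}Y_I.$$

**Lemma 2.** *For fixed $q_1,\dots,q_T\in[0,m]^n$, the sequence $(v_t)$ is $(Jmn/\lambda)$-differentially private with respect to changing one reward vector. For every $u\in P$,*

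$$\mathbb E\sum_{t=1}^T\langle q_t,u-v_t\rangle\le R(\mu+J\lambda)H+\frac{Tm^2R}\mu.$$

*Proof.* Changing $q_s$ by $z$, where $\|z\|_1\le mn$, adds $z$ to $Q_{t-1}$ exactly when $t>s$. Translating at most $J$ of the $Y_I$ by $-z$ cancels this change. Privacy follows from (L1).

All the $Z_t$ have the same law, so $\mathbb Ev_t=\mathbb E\phi(Q_{t-1}+Z)$ with $Z=Z_1$. Let $e_i$ be the $i$-th unit vector. The monotonicity of $\phi_i$, followed by (L1) for $W$, gives

$$\mathbb E\phi_i(Q_t+Z)\le\mathbb E\phi_i(Q_{t-1}+q_{t,i}e_i+Z)\le e^{m/\mu}\,\mathbb Ev_{t,i}.$$

Since $e^{-m/\mu}\ge1-m/\mu$ and $0\le\langle q_t,v\rangle\le mR$ on $P$,

$$\mathbb E\langle q_t,v_t\rangle\ge\mathbb E\langle q_t,\phi(Q_t+Z)\rangle-m^2R/\mu.$$

Write $\sigma(w)=\max_{v\in P}\langle w,v\rangle$. Then $\langle q_t,\phi(Q_t+Z)\rangle\ge\sigma(Q_t+Z)-\sigma(Q_{t-1}+Z)$. These differences sum to at least $\langle Q_T+Z,u\rangle-R\|Z\|_\infty$. Finally, (L2) gives $\mathbb EZ=0$ and $\mathbb E\|Z\|_\infty\le(\mu+J\lambda)H$. □

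> **Algorithm 2** (Online DPCG)
>
> Start $K$ independent copies of the linear learner. In round $t$:
>
> 1. Let $v_t^{(k)}$ be the choice of learner $k$, and put $x_t^{(k)}=\frac1K\sum_{j\le k}v_t^{(j)}$.
> 2. Play $x_t=x_t^{(K)}$ and observe $F_t$.
> 3. Give learner $k$ the reward $q_t^{(k)}=a_k\nabla f_t(x_t^{(k-1)})+(1-a_k)\nabla f_t(\mathbf 1)$.

**Theorem 4.** *Let $0<\epsilon<1$ and $0<\delta\le1/2$. Take $K=\lceil R\sqrt T\rceil$, $\mu=m\sqrt{T/H}$ and $\lambda=2Jmn\sqrt{2K\ln(1/\delta)}/\epsilon$. Then Algorithm 2 is $(\epsilon,\delta)$-differentially private, and for every $u\in P$,*

$$\Big(1-\frac\kappa e\Big)\sum_{t=1}^Tf_t(u)-\mathbb E\sum_{t=1}^Tf_t(x_t)\le3mR\sqrt{TH}+4mJ^2H\,\frac{R^{3/2}\,n\,T^{1/4}\sqrt{\ln(1/\delta)}}\epsilon.$$

*Proof.* The outputs are unchanged if we run learner 1 for all rounds, then learner 2, and so on. Fix the outputs of the first $k-1$ learners. Each $q_t^{(k)}$ is then a fixed vector in $[0,m]^n$ that depends on the data only through $F_t$. Lemma 2 therefore applies to learner $k$, and Theorem 2 gives privacy.

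Since $\nabla_if_t(\mathbf 1)=\partial_iF_t(V)$, the rewards are the vectors of Lemma 1 in Option B. Sum that lemma over $t$ and apply Lemma 2 to each learner. The left side of the claim is at most

$$\frac{TmR^2}{2K}+R\mu H+\frac{Tm^2R}\mu+RJ\lambda H.$$

Substituting $\mu$, $\lambda$ and $R\sqrt T\le K\le2R\sqrt T$ completes the proof. □

Taking $\kappa=1$ gives the regret rate in Theorem 4 of Sadeghi and Fazel.

## 5 Conclusion

Private continuous greedy can be analyzed by averaging the two inequalities in (3). The resulting lemma holds for arbitrary directions, so it covers noisy maximization and online learning alike. With Feldman's weights it gives the ratio $1-\kappa/e$ in a single private run.
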